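# Inner Errors in Accelerated Dual Decomposition Need Only Accumulate up to the Block Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study separable strongly convex problems with linear coupled constraints whose Lagrangian subproblems are solved with a total error $\delta$. Inexact dual fast gradient methods have error $O(LR^2/k^2+k\delta)$ after $k$ solves per block, where $L$ is the dual smoothness constant and $R$ bounds an optimal multiplier. For general inexact oracles, the term $k\delta$ is a necessary cost of acceleration. We show that separability caps it. Suppose that each block enters the constraints through a set of dimension at most $r$. We give a deterministic method, in which the blocks keep local models and use private multipliers, whose objective error and scaled constraint violation are
$$O\Big(\frac{LR^2}{k^2}+\frac{R\sqrt{L\delta\min\{r\log k,\,k\}}}{k}+\delta\Big)$$
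for any number of blocks and constraints. Thus an inner accuracy of order $\epsilon/(r\log(1/\epsilon))$, instead of $\epsilon^{3/2}$, preserves the accelerated complexity. Without the logarithm, the same expression is a lower bound for all deterministic methods, provided that the ambient dimension of the blocks may be of order $k$. The results count subproblem solves and communication rounds, not arithmetic operations.

**Keywords** Convex optimization · Dual decomposition · Inexact oracle · Error accumulation · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 49M27

## 1 Introduction

Many problems in resource allocation, networks and distributed control consist of blocks that interact only through linear constraints. Dual decomposition puts a price on these constraints and lets the blocks solve their Lagrangian subproblems in parallel. When the costs are strongly convex, the dual function is smooth and fast gradient methods apply [1, 2]. The subproblems are rarely solved exactly, so one needs to know how accurately they must be solved for acceleration to survive.

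Necoara and Nedelcu [3] and Li, Wu, Wu, Long and Wang [4] analyzed inexact dual fast gradient methods. Their primal error bounds have the form $O(LR^2/k^2+k\delta)$, so a target accuracy $\epsilon$ calls for an inner accuracy of order $\epsilon^{3/2}$. This agrees with a theorem of Devolder, Glineur and Nesterov [5]: on general smooth problems, a method with rate $1/k^2$ must accumulate oracle errors linearly. Their intermediate methods [6] trade speed for robustness and, optimally tuned, give a dual error $O(LR^2/k^2+R\sqrt{L\delta/k}+\delta)$. These analyses treat the dual function as one black box. They use separability only to evaluate it in parallel.

Low dimension is known to help. Cutting-plane methods do not accumulate errors [7], and they interpolate optimally with fast gradient methods [8]; see also [9] for saddle-point problems. There the relevant dimension is that of the whole variable, which here would be the number of constraints. Dong et al. [10] minimize a sum of functions of few variables each, with a number of subgradient calls nearly linear in the total dimension. Their calls are sequential and centrally selected, so the bound on the parallel length grows with the number of blocks. Sliding methods [11, 12] save outer steps, but not inner oracle calls. The accelerated Frank–Wolfe method of [13] saves sequential steps by making many simultaneous calls.

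In this paper, we determine the effect of the dimension $r$ of a *single block*, up to a factor $\sqrt{\log k}$. For strongly convex problems with known constants, our method reaches accuracy $\epsilon$ in $O(\sqrt{LR^2/\epsilon})$ communication rounds whenever $20\delta\le\epsilon\le LR^2$. Its error after $k$ solves per block obeys the bound in the abstract, and in particular is
$$O\big(LR^2/k^2+\min\{r\log k,k\}\,\delta\big)$$
(Theorem 3.1 and Corollary 3.1). Theorem 4.1 gives the lower bound for deterministic methods, using $r$-dimensional blocks placed in spaces of dimension $O(k)$. For merely convex costs on bounded sets, we obtain $O(\sqrt{r\log(1/\epsilon)}/\epsilon)$ solves per block of the unregularized subproblems (Corollary 3.2). To our knowledge, these bounds are new.

The method runs two accelerated recursions. One averages prices and suffers from inner errors. The other moves a primal point over local models built from past answers. A test solve shows that the error of a step is harmless, or else it cuts the local model. In the second case, the cut lowers the potential of the primal recursion by enough to pay for the error. The total cost of this mechanism is proportional to $r$, up to a logarithm.

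Several ingredients are borrowed. One volume potential per block is used in [10], and inscribed ellipsoids come from [14]. The organization of a round follows gradient sliding [11], and querying at a predicted price is the optimistic form of acceleration [15]. The lower bound uses a resisting oracle [16] on a chain, as is done for linear constraints in [17].

## 2 Problem Statement and Dual Decomposition

We write $\|\cdot\|$ for the Euclidean and spectral norms and $[\cdot]_+$ for the positive part. For $S\succ0$, let $\|a\|_S=(a^TSa)^{1/2}$. The convex conjugate of $H$ is $H^*$. The dimension of a convex set is that of its affine hull. Logarithms are natural, and the constants in $O(\cdot)$ are absolute in all formal statements.

### 2.1 Problem Statement

Consider
$$\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i\le b,\qquad x\in X:=\prod_{i=1}^NX_i,\tag{1}$$
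where $A_i\in\mathbb R^{m\times n_i}$. Let $g^*$ be the optimal value and $V(x):=\|[Ax-b]_+\|$.

**Assumption 1** Each $X_i$ is nonempty, closed and convex, and $g_i$ is continuous and $\sigma_i$-strongly convex on $X_i$ with $\sigma_i>0$. The Lagrangian of (1) has a saddle point $(x^*,\lambda^*)$. The moduli $\sigma_i$ and positive numbers $L,R,r_i$ are known such that
$$\Big\|\sum_i A_iA_i^T/\sigma_i\Big\|\le L,\qquad \|\lambda^*\|\le R,\qquad \max\{1,\dim A_iX_i\}\le r_i .$$

One may always take $r_i=n_i$. The constant $L_d=\sum_i\|A_i\|^2/\sigma_i$ of [4] is a valid choice of $L$.

### 2.2 Lagrangian Dual Decomposition

An *inner solve* of block $i$ at $\mu\in\mathbb R^m$ returns a point $x_i\in X_i$ and a number $c_i\ge g_i(x_i)$ with
$$c_i+\mu^TA_ix_i\le\min_{x'\in X_i}\{g_i(x')+\mu^TA_ix'\}+\delta_i,\tag{2}$$
where $\delta_i>0$ is known. For $c_i=g_i(x_i)$ this is the stopping rule of [4], up to a factor two. The errors may be adversarial. The vector $\mu$ may differ between blocks and may have negative entries. Put
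$$\delta:=\sum_i\delta_i,\qquad \bar r:=\frac1\delta\sum_ir_i\delta_i\le\max_ir_i .$$
In a *round*, a coordinator receives the sum of one $m$-vector per block and broadcasts one $m$-vector.

Let $P_i\in\mathbb R^{d_i\times n_i}$ be $\sqrt{\sigma_i}$ times a matrix whose rows are an orthonormal basis of the row space of $A_i$. Write $A_i=B_iP_i$, $B=[B_1,\dots,B_N]$ and $Px=(P_ix_i)_i$. Then $\|B\|^2\le L$ and $\dim P_iX_i\le r_i$, and $g_i-\frac12\|P_i\cdot\|^2$ is convex on $X_i$. The function
$$h_i(p):=\max_{x\in X_i}\{\langle p,P_ix\rangle-g_i(x)\},\qquad p\in\mathbb R^{d_i},$$
is convex with a 1-Lipschitz gradient [18]. Every *price* $p$ equals $-B_i^T\mu$ for some $\mu$, so we may speak of an inner solve at $p$.

A *column* of block $i$ is a pair $(x,c)$ with $x\in X_i$ and $c\ge g_i(x)$. Its affine function $\ell(p)=\langle p,P_ix\rangle-c$ satisfies $\ell\le h_i$. By (2), an inner solve at $p$ returns a column with $\ell(p)\ge h_i(p)-\delta_i$.

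Let $u^*=Px^*$ and $h(y)=\sum_ih_i(y_i)$. The saddle point property and strong convexity give
$$\tfrac12\|Px-u^*\|^2\le g(x)-g^*+RV(x),\qquad x\in X.\tag{3}$$
The function $\pi(y):=h(y)-\langle y,u^*\rangle+g^*$ is nonnegative and vanishes at $-B^T\lambda^*$. Hence $\pi(0)\le LR^2/2$.

## 3 Dual Decomposition with Local Ellipsoidal Models

**Definition 3.1** The error of $x\in X$ is $\mathrm{err}(x):=\max\{|g(x)-g^*|,\,RV(x)\}$, and $\mathrm{err}(x):=\infty$ for $x\notin X$. A triple $(x,c,y)$ of columns $(x_i,c_i)$ and prices $y_i$ is *$\epsilon$-accurate* if
$$\sum_ic_i-g^*\le\epsilon,\qquad RV(x)\le\epsilon,\qquad\pi(y)\le\epsilon .$$

By (3), an $\epsilon$-accurate triple has $\mathrm{err}(x)\le\epsilon$. The next lemma is standard; compare [5].

**Lemma 3.1** *Let $f$ be convex with a 1-Lipschitz gradient, and let $\ell\le f$ be affine with slope $u$. Then, for all $p,p'$,*
$$\tfrac12\|u-\nabla f(p)\|^2\le f(p)-\ell(p),\qquad f(p')\le\ell(p')+2\big(f(p)-\ell(p)\big)+\|p'-p\|^2 .$$

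*Proof* Let $e=u-\nabla f(p)$. The first claim follows from $\ell(p+e)\le f(p)+\langle\nabla f(p),e\rangle+\frac12\|e\|^2$. For the second, smoothness gives
$$f(p')-\ell(p')\le f(p)-\ell(p)-\langle e,p'-p\rangle+\tfrac12\|p'-p\|^2 .$$
Apply Young's inequality and the first claim. □

### 3.1 Local Models

In this subsection we fix a block and omit its index. Fix $M\ge9$ and $\Theta>0$, and put $\eta:=3r\Theta\log M$. A *bundle* is a finite nonempty set of columns $(x_j,c_j)$. Let $\ell_j$ be their affine functions, $u_j=Px_j$ and $a_j=(u_j,-1)\in\mathbb R^{d+1}$.

Call $(p,\tau,S)$ *feasible* if $S\succ0$ and
$$\ell_j(p)+\|a_j\|_S\le\tau\quad\text{for all }j.$$
This says that the ellipsoid with center $(p,\tau)$ and shape $S$ lies above every $\ell_j$. Let $S'$ be the leading $d\times d$ block of $S$, and define
$$J(p,\tau,S):=\tau+\frac{\|p\|^2+\operatorname{tr}S'}{2M}-\Theta\log\frac{\det S}{4\Theta^2(2M\Theta)^d}-(d+2)\Theta .$$
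The *model* of the bundle is
$$H(p):=\min\{J(p,\tau,S):(p,\tau,S)\text{ feasible}\}.\tag{4}$$

For $\alpha$ in the unit simplex, put
$$x(\alpha)=\sum_j\alpha_jx_j,\qquad u(\alpha)=Px(\alpha),\qquad c(\alpha)=\sum_j\alpha_j\big(c_j-\tfrac12\|u_j\|^2\big)+\tfrac12\|u(\alpha)\|^2 .$$
Since $g-\frac12\|P\cdot\|^2$ is convex, $(x(\alpha),c(\alpha))$ is a column.

**Lemma 3.2** *The minimum in (4) is attained, and $H-\|\cdot\|^2/(2M)$ is convex. Moreover:*

*(i) $H(p)\ge\ell_j(p)+\|p\|^2/(2M)$ for all $j$, with equality if the bundle has one column;*

*(ii) every minimizer in (4) satisfies $\tau\le H(p)+\eta$;*

*(iii) $\min_\alpha\{c(\alpha)+\frac M2\|u(\alpha)-u\|^2\}\le H^*(u)+\eta$ for every $u$.*

*Proof* Substitute $S=Q^2$ with $Q\succ0$. The constraints become convex in $(p,\tau,Q)$, and so does $J-\|p\|^2/(2M)$. This proves the convexity claim.

Let $\omega(t)=t-1-\log t\ge0$, and let $\xi_1,\dots,\xi_d$ be the eigenvalues of $S'/(2M\Theta)$. Fix $j$ and put $s=\tau-\ell_j(p)$. The first $d$ coordinate vectors together with $a_j$ form a basis of determinant $-1$. Fischer's inequality in this basis gives $\det S\le\|a_j\|_S^2\det S'\le s^2\det S'$. Therefore
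$$J\ge\ell_j(p)+\frac{\|p\|^2}{2M}+2\Theta\,\omega\Big(\frac s{2\Theta}\Big)+\Theta\sum_{n=1}^d\omega(\xi_n).\tag{5}$$
This is the inequality in (i). It also bounds $\tau$, $S'$ and $\|a_j\|_S$, hence $S$, on every sublevel set of $J(p,\cdot,\cdot)$. Then $\det S$ is bounded away from zero there, so the minimum is attained.

For $\bar u\in\mathbb R^d$ and $W\succ0$, define $S(\bar u,W)$ by the quadratic form
$$(\zeta,t)\mapsto(\zeta+t\bar u)^TW(\zeta+t\bar u)+4\Theta^2t^2 .$$
Its leading block is $W$ and its determinant is $4\Theta^2\det W$. For a single column, the choice $S=S(u_1,2M\Theta I)$, $\tau=\ell_1(p)+2\Theta$ gives equality in (i).

(ii) Let $(\tau,S)$ be optimal and $s=\tau-\max_j\ell_j(p)$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $S^{1/2}a_j$. Its rank is at most $r+1$. The matrix $\hat S=S^{1/2}(I-\frac34\Pi)S^{1/2}\preceq S$ halves every $\|a_j\|_S$, so $(p,\tau-s/2,\hat S)$ is feasible. Optimality gives $s/2\le(r+1)\Theta\log4$. Thus $s\le6r\Theta\le\eta$, and (i) yields the claim.

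(iii) The function $\hat c(u')=\min\{c(\alpha):u(\alpha)=u'\}$ is 1-strongly convex on the convex hull of the $u_j$. Hence $\hat h=\hat c^{\,*}$ has a 1-Lipschitz gradient with values in that hull, and $\hat h\ge\ell_j$ for all $j$.

Fix $p$ and let $\bar u=\nabla\hat h(p)$. The differences $u_j-\bar u$ span a subspace $U$ of dimension at most $r$. Let $W$ equal $2\Theta I$ on $U$ and $2M\Theta I$ on $U^\perp$, and let $S=S(\bar u,W)$. By Lemma 3.1,
$$\|a_j\|_S\le\sqrt{2\Theta}\,\|u_j-\bar u\|+2\Theta\le\tfrac12\|u_j-\bar u\|^2+3\Theta\le\hat h(p)-\ell_j(p)+3\Theta .$$
So $(p,\hat h(p)+3\Theta,S)$ is feasible. Evaluating $J$ there and using $\omega(1/M)\le\log M$, we get
$$H(p)\le\hat h(p)+\frac{\|p\|^2}{2M}+\Theta+r\Theta\log M\le\hat h(p)+\frac{\|p\|^2}{2M}+\eta .$$
Taking conjugates proves (iii). □

The next lemma shows that a cut through the center of the ellipsoid gains a fixed multiple of $\Theta$, in any dimension.

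**Lemma 3.3** *Let $u\in\partial H(p)$, and let $(\tau,S)$ attain (4) at $p$. Let $H^+$ be the model of a larger bundle. Let $\chi\in\{0,1\}$, and suppose that, if $\chi=1$, the larger bundle contains a column with $\ell(p)\ge\tau$. Then, for every $p^+$,*
$$\langle p^+,u\rangle-H^+(p^+)\le H^*(u)-\frac{\|p^+-p\|^2}{4M}-\frac{\Theta}{10}\chi .\tag{6}$$

*Proof* Let $\Delta=H^+(p^+)-H(p)-\langle u,p^+-p\rangle$. Since $H^*(u)=\langle p,u\rangle-H(p)$, we must bound $\Delta$ from below. As $H^+\ge H$ and $H$ is $1/M$-strongly convex, $\Delta\ge\|p^+-p\|^2/(2M)$. It suffices to show that $\Delta\ge\Theta/5$ when $\chi=1$, and to average the two bounds.

Let $(\tau^+,S^+)$ attain $H^+(p^+)$. Diagonalize simultaneously: $S^+=Z^TZ$ and $S=Z^T\Lambda^2Z$, with $\Lambda$ positive diagonal. Let $(p^0,\tau^0)$ be the midpoint of the two centers, and let $e=(p^+-p,\tau^+-\tau)$. For each old column,
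$$s_j:=\tau-\ell_j(p)\ge\|\Lambda Za_j\|,\qquad s_j^+:=\tau^+-\ell_j(p^+)\ge\|Za_j\|,\qquad s_j-s_j^+=\langle a_j,e\rangle .$$
We construct $S^0$ such that $(p^0,\tau^0,S^0)$ is feasible for the old bundle and
$$J(p^0,\tau^0,S^0)\le\tfrac12J(p,\tau,S)+\tfrac12J(p^+,\tau^+,S^+)-\Theta\log\tfrac98 .\tag{7}$$

*Case 1: some entry of $\Lambda$ exceeds 2.* Take $S^0=\frac14Z^T(I+\Lambda)^2Z$. The triangle inequality gives $\|a_j\|_{S^0}\le\frac12(s_j+s_j^+)$, which is feasibility. Also $S^0\preceq\frac12(S+S^+)$, and
$$\frac{\det S^0}{\sqrt{\det S\det S^+}}=\prod_n\frac{(1+\Lambda_{nn})^2}{4\Lambda_{nn}}\ge\frac98 .$$
So (7) holds.

*Case 2: $\Lambda\preceq2I$.* Take $S^0=Z^T\Lambda Z+\frac14ee^T$. By the Cauchy–Schwarz inequality,
$$\|a_j\|^2_{S^0}\le s_js_j^++\tfrac14(s_j-s_j^+)^2=\tfrac14(s_j+s_j^+)^2,$$
so the triple is feasible. We have $Z^T\Lambda Z\preceq\frac12(S+S^+)$ and $\|p^0\|^2+\frac14\|p^+-p\|^2=\frac12(\|p\|^2+\|p^+\|^2)$. Hence the term $\|p\|^2+\operatorname{tr}S'$ of $J$ at the new triple is at most its average over the two given triples.

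Let $a$ be the vector of the cutting column. Its slack is nonpositive at $(p,\tau)$ and at least $\|Za\|$ at $(p^+,\tau^+)$. Thus $|\langle a,e\rangle|\ge\|Za\|>0$, and so $\|Z^{-T}e\|\ge1$. Consequently,
$$\frac{\det S^0}{\sqrt{\det S\det S^+}}=1+\tfrac14\|\Lambda^{-1/2}Z^{-T}e\|^2\ge\frac98,$$
and (7) holds again.

Finally, $(p,\tau,S)$ minimizes $J(p',\tau',\cdot)-\langle u,p'\rangle$ over all triples that are feasible for the old bundle, because $u\in\partial H(p)$. Together with (7), this gives $\Delta\ge2\Theta\log\frac98\ge\Theta/5$. □

### 3.2 The Algorithm

The method works in stages, each of which halves the error. A stage with target $\epsilon\ge20\delta$ uses
$$\rho=\frac{8R^2}\epsilon,\qquad\kappa=\max\{3,\lceil\sqrt{\rho L}\,\rceil\},\qquad M=\kappa^2,\qquad\Theta_i=\frac{\epsilon\,\delta_i}{30\,\bar r\delta\log M},$$
$$q=\max\Big\{2,\Big\lceil\min\Big\{50\sqrt{\frac{\bar r\delta\log M}\epsilon},\ \frac{80\kappa\delta}\epsilon\Big\}\Big\rceil\Big\},\qquad T=\kappa q,\qquad\theta=\frac q{4\kappa},\qquad\beta_t=T+t .$$
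Since $2\le q\le4\kappa$, we have
$$\frac1T\le\theta=\frac T{4M}\le1,\qquad\sum_i\eta_i=\frac\epsilon{10},\tag{8}$$
where $\eta_i=3r_i\Theta_i\log M$.

**Algorithm EDD** (one stage of ellipsoidal dual decomposition)

**Initialization:** Given $(x^0,c^0,y^0)$, the bundle of block $i$ is $\{(x_i^0,c_i^0)\}$, with model $H_i^0$. Set $u^0=\bar z^0=Px^0$ and $p^0=0$.

**Iteration:** For $l=1,\dots,48\kappa$, with $t_0=(l-1)q$, do

**Step 1** Set $w^l=(\beta_{t_0}u^{t_0}+q\bar z^{l-1})/\beta_{t_0+q}$. The coordinator receives $\sum_iB_iw_i^l$ and broadcasts $\lambda^l=\rho[Bw^l-b]_+$.

**Step 2** For $t=t_0+1,\dots,t_0+q$, each block does the following in parallel.

(a) Make an inner solve at $(1-\theta)y_i^{t-1}+\theta p_i^{t-1}$ and add the column to the bundle. Let $H_i^t$ be the resulting model.

(b) Compute
$$p_i^t=\arg\min_p\Big\{H_i^t(p)-\Big\langle p,\frac{\beta_{t-1}u_i^{t-1}+\bar z_i^{l-1}}{\beta_t}\Big\rangle+\frac{\|p+B_i^T\lambda^l\|^2}{2\kappa\beta_t}\Big\},$$
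$$z_i^t=\bar z_i^{l-1}-\frac{p_i^t+B_i^T\lambda^l}\kappa,\qquad u_i^t=\frac{\beta_{t-1}u_i^{t-1}+z_i^t}{\beta_t},\qquad y_i^t=\frac{\beta_{t-1}y_i^{t-1}+p_i^t}{\beta_t}.$$

(c) Make an inner solve at $p_i^t$ and add the column to the bundle.

**Step 3** Set $\bar z^l=\frac1q\sum_{t=t_0+1}^{t_0+q}z^t$.

**Output:** Let $\bar t=48T$ be the last step. Each block minimizes $c(\alpha)+\frac M2\|u(\alpha)-u_i^{\bar t}\|^2$ over the bundle of $H_i^{\bar t}$. It returns $(\hat x_i,\hat c_i)=(x(\alpha),c(\alpha))$ and $y_i^{\bar t}$.

A stage takes $48\kappa$ rounds and $96\kappa q$ inner solves per block.

### 3.3 Convergence Analysis

The optimality condition in Step 2(b) reads $u_i^t\in\partial H_i^t(p_i^t)$. By Lemma 3.2(i), this also holds for $t=0$, and $(H_i^0)^*(u_i^0)=c_i^0$. Define
$$G_t:=\sum_i(H_i^t)^*(u_i^t)+h(y^t).$$
The next lemma is where the cuts pay for the inner errors.

**Lemma 3.4** *Under Assumption 1, a stage with $\epsilon\ge20\delta$ satisfies*
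$$\beta_{\bar t}G_{\bar t}\le TG_0+\sum_{t=1}^{\bar t}\langle p^t,z^t\rangle+\frac{\bar t\epsilon}4 .$$

*Proof* Fix a block $i$, and omit its index from the iterates and functions. Let $\tau^t$ be the height of a minimizer in (4) for $H^t(p^t)$. Put $\chi^t=1$ if the column of Step 2(c) has $\ell(p^t)\ge\tau^t$, and $\chi^t=0$ otherwise. Put $\chi^0=0$.

Let $E_t=(H^t)^*(u^t)=\langle p^t,u^t\rangle-H^t(p^t)$. Then
$$\beta_tE_t=\beta_{t-1}\big(\langle p^t,u^{t-1}\rangle-H^t(p^t)\big)+\langle p^t,z^t\rangle-H^t(p^t).$$
Apply Lemma 3.3 to $H^{t-1}$ and $H^t$. Using $\beta_{t-1}\ge T$ and (8), we obtain
$$\beta_tE_t\le\beta_{t-1}E_{t-1}+\langle p^t,z^t\rangle-H^t(p^t)-\theta\|p^t-p^{t-1}\|^2-\frac{T\Theta_i}{10}\chi^{t-1}.\tag{9}$$

We claim that
$$\beta_th(y^t)\le\beta_{t-1}h(y^{t-1})+H^t(p^t)+\theta\|p^t-p^{t-1}\|^2+\delta_i+\eta_i+\frac{2\delta_i}\theta\chi^t.\tag{10}$$
If $\chi^t=0$, then $h(p^t)\le\tau^t+\delta_i\le H^t(p^t)+\eta_i+\delta_i$ by Lemma 3.2(ii). Convexity of $h$ gives (10).

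If $\chi^t=1$, let $\ell$ belong to the column of Step 2(a), and let $y'=(1-\theta)y^{t-1}+\theta p^t$. The point $y'$ is at distance $\theta\|p^t-p^{t-1}\|$ from the price of that solve. Since $\ell\le h$ and $\ell\le H^t$, Lemma 3.1 gives
$$h(y')\le(1-\theta)h(y^{t-1})+\theta H^t(p^t)+2\delta_i+\theta^2\|p^t-p^{t-1}\|^2 .$$
Now $y^t=y^{t-1}+(y'-y^{t-1})/(\beta_t\theta)$, and $\beta_t\theta\ge1$. By convexity,
$$\beta_th(y^t)\le\beta_th(y^{t-1})+\big(h(y')-h(y^{t-1})\big)/\theta .$$
The last two inequalities prove (10).

Add (9) and (10), and sum over $t$ and $i$. The terms $H^t(p^t)$ and the squared differences cancel. Since $\delta+\sum_i\eta_i\le3\epsilon/20$, it remains to show that
$$Y:=\sum_i\sum_{t=1}^{\bar t}\Big(\frac{2\delta_i}\theta\chi_i^t-\frac{T\Theta_i}{10}\chi_i^{t-1}\Big)\le\frac{\bar t\epsilon}{10}.$$
If $q\ge80\kappa\delta/\epsilon$, this follows from $2\delta/\theta=8\kappa\delta/q\le\epsilon/10$.

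Otherwise $q^2\ge2500\,\bar r\delta\log M/\epsilon$. Then $q^2\Theta_i\ge80\delta_i$, that is, $T\Theta_i/10\ge2\delta_i/\theta$. Each positive term of $Y$ is cancelled by the negative term of the next step, except at $t=\bar t$. Hence $Y\le2\delta/\theta\le2T\delta\le\bar t\epsilon/10$. □

**Proposition 3.1** *Let Assumption 1 hold and $\epsilon\ge20\delta$. If the input of a stage is $2\epsilon$-accurate, then its output is $\epsilon$-accurate.*

*Proof* Let $F(u)=\frac\rho2\|[Bu-b]_+\|^2$. It is convex with an $M$-Lipschitz gradient, $F(u^*)=0$ and $\nabla F(w^l)=B^T\lambda^l$. In round $l$,
$$\beta_{lq}u^{lq}=\beta_{t_0}u^{t_0}+q\bar z^l,\qquad u^{lq}-w^l=q(\bar z^l-\bar z^{l-1})/\beta_{lq}.$$
Bound $F(u^{lq})$ by its quadratic upper model at $w^l$. The linearization of $F$ at $w^l$ is at most $F$ at both $u^{t_0}$ and $u^*$, and $Mq^2/\beta_{lq}\le T$. This gives
$$\beta_{lq}F(u^{lq})\le\beta_{t_0}F(u^{t_0})+\sum_{t=t_0+1}^{lq}\langle B^T\lambda^l,z^t-u^*\rangle+\frac T2\|\bar z^l-\bar z^{l-1}\|^2.\tag{11}$$
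Next, $p^t+B^T\lambda^l=\kappa(\bar z^{l-1}-z^t)$, and $z\mapsto\langle\bar z^{l-1}-z,z-u^*\rangle$ is concave. By Jensen's inequality,
$$\sum_{t=t_0+1}^{lq}\langle p^t+B^T\lambda^l,z^t-u^*\rangle\le\frac T2\Big(\|\bar z^{l-1}-u^*\|^2-\|\bar z^l-u^*\|^2-\|\bar z^l-\bar z^{l-1}\|^2\Big).\tag{12}$$

Put $\Phi_t=F(u^t)+G_t-\langle y^t,u^*\rangle$, and note that $\beta_{\bar t}y^{\bar t}=Ty^0+\sum_tp^t$. Summing (11) and (12) over the rounds and adding Lemma 3.4 yields
$$\beta_{\bar t}\Phi_{\bar t}\le T\Big(\Phi_0+\tfrac12\|u^0-u^*\|^2\Big)+\frac{\bar t\epsilon}4 .$$
The input is $2\epsilon$-accurate, so
$$\Phi_0=F(u^0)+\Big(\sum_ic_i^0-g^*\Big)+\pi(y^0)\le16\epsilon+2\epsilon+2\epsilon .$$
By (3), $\frac12\|u^0-u^*\|^2\le4\epsilon$. As $\beta_{\bar t}=49T$, we obtain $\Phi_{\bar t}\le\frac34\epsilon$.

It remains to pass to the output. Since $V(\hat x)\le\|[Bu^{\bar t}-b]_+\|+\sqrt L\,\|P\hat x-u^{\bar t}\|$, we have
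$$\tfrac\rho4V(\hat x)^2\le F(u^{\bar t})+\tfrac M2\|P\hat x-u^{\bar t}\|^2 .$$
Let $s=RV(\hat x)/\epsilon$, so that the left side equals $2s^2\epsilon$. Lemma 3.2(iii) and (8) give
$$\Big(\sum_i\hat c_i-g^*\Big)+2s^2\epsilon+\pi(y^{\bar t})\le\Phi_{\bar t}+\frac\epsilon{10}\le0.85\,\epsilon .$$
In particular, $\sum_i\hat c_i-g^*\le\epsilon$. By (3), this difference is at least $-s\epsilon$, so $2s^2-s+\pi(y^{\bar t})/\epsilon\le0.85$. Since $\pi\ge0$, we get $s\le1$. Since $2s^2-s\ge-\frac18$, we get $\pi(y^{\bar t})\le\epsilon$. □

We can now state the main result.

**Theorem 3.1** *Let Assumption 1 hold, let $20\delta\le\epsilon\le LR^2$, and put $\kappa_\epsilon=\sqrt{LR^2/\epsilon}$. Repeated stages of Algorithm EDD find $\hat x$ with $\mathrm{err}(\hat x)\le\epsilon$ in $O(\kappa_\epsilon)$ rounds, using*
$$O\bigg(\kappa_\epsilon\Big(1+\min\Big\{\sqrt{\frac{\bar r\delta\log(2+\kappa_\epsilon)}\epsilon},\ \frac{\kappa_\epsilon\delta}\epsilon\Big\}\Big)\bigg)\tag{13}$$
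*inner solves per block.*

*Proof* Obtain $(x,c)$ from one inner solve per block at the price zero, and let $y=0$. Then $\sum_ic_i\le g^*+\delta$ and $\pi(y)\le LR^2/2$. From $V(x)\le\sqrt L\,\|Px-u^*\|$ and (3),
$$(RV(x))^2\le2LR^2\big(\delta+RV(x)\big).$$
Hence $RV(x)\le2LR^2+\delta$, and the triple is $(2LR^2+\delta)$-accurate.

Let $n$ be the least integer with $2^{n+1}\epsilon\ge3LR^2$. Run stages with the targets $2^n\epsilon,2^{n-1}\epsilon,\dots,\epsilon$. Proposition 3.1 applies to each in turn. The stage with target $2^j\epsilon<3LR^2$ has $\kappa=O(2^{-j/2}\kappa_\epsilon)$, and its $q$ is at most that of the last stage. Summing the geometric series proves both counts. □

**Corollary 3.1** *Under Assumption 1, for every $k\ge2$ one can find, with at most $k$ inner solves per block, a point $\hat x$ with*
$$\mathrm{err}(\hat x)=O\Big(\frac{LR^2}{k^2}+\frac{R\sqrt{L\delta\min\{\bar r\log k,k\}}}k+\delta\Big).\tag{14}$$
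*In particular, $\mathrm{err}(\hat x)=O(LR^2/k^2+\min\{\bar r\log k,k\}\,\delta)$.*

*Proof* Let $\epsilon$ be $C\ge20$ times the expression in (14). If $\epsilon>LR^2$, the initial point above has error at most $3\epsilon$. Otherwise $\kappa_\epsilon\le k/\sqrt C$ and $\log(2+\kappa_\epsilon)\le2\log k$. Then (13) is $O(k/\sqrt C)$, which is at most $k$ for a large absolute constant $C$. The last claim follows from the arithmetic–geometric mean inequality. □

*Remark 3.1* (i) In the range of Theorem 3.1, suppose that $\delta\le\epsilon/(\bar r\log(2+\kappa_\epsilon))$. Then a bounded number of inner solves per round suffices, as with exact solves. The choice made in [4] is $\delta\asymp\epsilon/\kappa_\epsilon$, with $L=L_d$.

(ii) At the loosest accuracy $\delta=\epsilon/20$, a round needs $O(\sqrt{\bar r\log(2+\kappa_\epsilon)})$ solves per block. For comparison, one full run of a local cutting-plane method is charged order $r_i$ solves, times a logarithm.

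(iii) Step 2(b) is an explicit convex program, with a log-determinant term and one second-order cone constraint per column. It involves neither $g_i$ nor $X_i$. We assume that it and the output program are solved exactly. When the inner problems are cheap, these programs may cost more than the solves they save.

### 3.4 Problems without Strong Convexity

The usual way to treat merely convex costs is to add a prox-function to the subproblems [1, 18]. This changes the problem that each block must solve. The tolerance $\delta\asymp\epsilon$ lets us keep the original subproblems and regard the missing prox-function as an inner error.

**Corollary 3.2** *Let each $g_i$ be convex and continuous on a compact convex set $X_i$ of diameter at most $D_i>0$, with $\dim A_iX_i\le r$ and $r\ge1$. Suppose that (1) has a saddle point with $\|\lambda^*\|\le R$. Put $D^2=\sum_iD_i^2$ and $\Gamma=\|A\|DR/\epsilon$. If $\Gamma\ge1$ and $\delta\le\epsilon/40$, then a point with error at most $\epsilon$ can be found in $O(\Gamma)$ rounds, using*
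$$O\big(\Gamma\min\{\sqrt{r\log(2+\Gamma)},\ \Gamma\}\big)$$
*inner solves (2) per block.*

*Proof* Let $\sigma=\epsilon/(20D^2)$ and $\tilde g_i=g_i+\frac\sigma2\|\cdot-x_i^*\|^2$. The problem with costs $\tilde g_i$ has the same saddle point and the same optimal value. If $(x_i,c_i)$ satisfies (2) for $g_i$, then $(x_i,c_i+\sigma D_i^2/2)$ satisfies (2) for $\tilde g_i$ with accuracy $\delta_i+\sigma D_i^2/2$. Forming this pair does not require $x^*$.

The new accuracies sum to at most $\epsilon/20$. Apply Theorem 3.1 with $L=\|A\|^2/\sigma$, so that $\kappa_\epsilon=\sqrt{20}\,\Gamma$. Finally, $-RV(\hat x)\le g(\hat x)-g^*\le\tilde g(\hat x)-g^*\le\epsilon$. □

## 4 Lower Complexity Bounds

A *method of depth $k$* is a deterministic procedure that knows $A$, $b$, the dimensions and all the constants above. In each of $k$ steps, it submits a vector $p_j\in\mathbb R^{n_j}$ to every block $j$. It receives a point that minimizes $g_j-\langle p_j,\cdot\rangle$ over $X_j$ within $\delta_j$, together with the exact value of $g_j$ there. The vectors may depend on all earlier answers of all blocks, and computation and communication are unrestricted. The method then outputs $\hat x$. The method of Corollary 3.1 is of this kind.

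**Theorem 4.1** *Let $k,r\ge1$ be integers and $L,R,\delta>0$. For every method of depth $k$ there is a problem satisfying Assumption 1 with $\sigma_j=1$, $r_j=r$, $\delta_j=\delta/N$ and $n_j\le6k+2$, and there are admissible answers, such that*
$$\mathrm{err}(\hat x)\ge\max\Big\{\frac{LR^2}{8(k+1)^2},\ \frac{R\sqrt{L\delta\min\{r,k\}}}{5k},\ \delta\Big\}.$$

*Proof* We give one problem for each term. The first two use the same chain.

*The chain.* Fix $1\le s\le\min\{r,k\}$ and $\gamma>0$, and let $N=\lceil k/s\rceil+1$. Write $x_j=(x_j',x_j'')$ and $p_j=(p_j',p_j'')$, with all four parts in $\mathbb R^{3k+1}$. Fix a unit vector $e_0$. For each $j$, orthonormal vectors $v_{j,1},\dots,v_{j,s}$ will be chosen below, and $e_j:=v_{j,s}$. Let
$$X_j=\gamma\operatorname{conv}\{0,(e_{j-1},v_{j,1}),\dots,(e_{j-1},v_{j,s})\},\qquad x_j^\circ=\gamma(e_{j-1},e_j).$$
Then $\dim X_j=s$, and $X_j$ has diameter $\sqrt2\gamma$.

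The coupled constraints are $x'_{j+1}-x''_j=0$ for $j=0,\dots,N-1$, where $x_0'':=\gamma e_0$. Write each equation as two inequalities, multiplied by $\sqrt L/2$. Then $\|A\|^2=L$, the data $A,b$ do not depend on the $v_{j,l}$, and $x^\circ$ is feasible.

Give $v_{j,l}$ the index $(j-1)s+l$. After the queries of step $t$ are submitted, choose the vector of index $t$. It is taken orthogonal to the earlier vectors of its block $j$ and to all $p_j''$ and $p_{j+1}'$ submitted so far. After the output is announced, choose the remaining vectors in the same way, and orthogonal to $\hat x_j''$ as well. Each choice involves at most $3k$ linear conditions, so it is possible.

Consider step $t$, and let $j_t=\lceil t/s\rceil$. The sets $X_j$ with $j<j_t$ are already determined. For $j>j_t$, the function $\langle p_j,\cdot\rangle$ will vanish on $X_j$. For $j=j_t$, it will take the same value at all vertices of index at least $t$. So in every block some maximizer of $\langle p_j,\cdot\rangle$ is either $0$ or a vertex of index at most $t$, and it can be identified at step $t$.

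Suppose that $\hat x\in X$, since otherwise the error is infinite. Write $\hat x_j=\gamma\sum_l\alpha_{j,l}(e_{j-1},v_{j,l})$, and put $\Sigma_j=\sum_l\alpha_{j,l}$ and $\Sigma_0=1$. The vectors of block $N$ have indices above $k$, so they are orthogonal to $\hat x_N''$. Hence $\Sigma_N=0$. With $\xi_0=e_0$ and $\xi_j=\sum_lv_{j,l}$,
$$\sum_{j=0}^{N-1}\langle\xi_j,\hat x'_{j+1}-\hat x''_j\rangle=\gamma\sum_{j=0}^{N-1}(\Sigma_{j+1}-\Sigma_j)=-\gamma .$$
Since $\sum_{j=0}^{N-1}\|\xi_j\|^2=1+(N-1)s\le k+s$, it follows that
$$V(\hat x)\ge\frac{\sqrt L\,\gamma}{2\sqrt{k+s}} .\tag{15}$$

*The second term.* Take $s=\min\{r,k\}$, $\gamma^2=\delta/N$ and $g_j=\frac12\|x_j-x_j^\circ\|^2$. Then $(x^\circ,0)$ is a saddle point. Since $0\le g_j\le\delta_j$ on $X_j$, every maximizer of $\langle p_j,\cdot\rangle$ is an admissible answer, and we return the one identified above. The value of $g_j$ is $0$ at $x_j^\circ$ and $\gamma^2$ at the other vertices, so it does not depend on later choices. As $N\le3k/s$ and $k+s\le2k$, (15) gives
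$$RV(\hat x)\ge\frac{R\sqrt{L\delta s}}{2\sqrt6\,k}.$$

*The first term.* Take $s=1$, $N=k+1$ and $g_j=\frac12\|x_j\|^2$, and answer exactly. At step $t$, the blocks $j\le t$ are determined, and the exact answer of every other block is $0$.

Assign the multiplier $-2\gamma(N-j)e_j$ to equation $j$. At $x_j=\alpha(e_{j-1},e_j)$, the Lagrangian of block $j$ equals $\alpha^2-2\gamma\alpha$, which is minimized at $\alpha=\gamma$. So $x^\circ$ and these multipliers form a saddle point. In the inequality form, $\|\lambda^*\|\le4\gamma N^{3/2}/\sqrt L$. Choose $\gamma=R\sqrt L/(4N^{3/2})$. Then (15) gives $RV(\hat x)\ge LR^2/(8N^2)$.

*The third term.* Take one block in $\mathbb R^{k+2}$ with $A=0$ and $b=0$. Let $X_1$ be the segment from $0$ to $v$, and let $g_1=\frac12\|x_1-v\|^2$, where $\|v\|^2=2\delta$. Answer every query with the point $0$ and the value $\delta$. At the end, choose $v$ orthogonal to all queries and to $\hat x$. The answers are admissible. If $\hat x\in X$, then $\hat x=0$ and $g(\hat x)-g^*=\delta$. □

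*Remark 4.1* (i) By Theorem 4.1, a deterministic method can guarantee the error $O(LR^2/k^2)$ on this class only if $\delta=O(LR^2/(k^2\min\{r,k\}))$. By Corollary 3.1, this condition is sufficient up to a factor $\log k$.

(ii) Use the chain with $s=\min\{r,k\}$, $g_j=0$ and $D^2=2N\gamma^2$. The answers are then exact, and (15) gives $\mathrm{err}(\hat x)\ge\|A\|DR\sqrt{\min\{r,k\}}/(7k)$. So the number of solves in Corollary 3.2 is also optimal for deterministic methods, up to the square root of a logarithm.

(iii) Each hard block lies in an unknown subspace of dimension at most $r$, inside a space of dimension $O(k)$. For $k$ much larger than $r$, the theorem does not cover the smaller class $n_j=O(r)$. It does not cover randomized methods either.

## 5 Conclusions

For separable strongly convex problems with linear coupled constraints, the factor $k$ by which acceleration amplifies inner errors can be replaced by $\min\{r\log k,k\}$, where $r$ is the dimension of a single block. The number of communication rounds keeps the order it has with exact solves. When the ambient dimensions may be of order $k$, the bound (14) is the best possible for deterministic methods, up to a factor $\sqrt{\log k}$ in its middle term.

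It remains open whether this factor can be removed, and whether randomization or a small ambient dimension allows a further gain. We have not tested the method numerically. A cheaper local model with the cut property of Lemma 3.3 would be the natural first step toward an implementation.
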